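# Primal-Dual Pricing for Buyers with General Valuations via Hidden Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who posts prices for $N$ goods to $T$ buyers drawn from an unknown distribution and observes only the purchased bundles. Roth, Ullman, and Wu asked when expected profit can be maximized efficiently in this model. We show that, for bounded valuations, the classical regularity condition suffices: profit is concave in the mean demand. Goods may be complements or substitutes, divisible or not, and in limited or unlimited supply. Demand may be discontinuous and non-invertible. We propose the Radial Primal-Dual Pricing algorithm (RPDP) and prove a regret bound of $\mathrm{poly}(N,\log T)\sqrt T$, whose exponent in $T$ is optimal. Regularity resembles the hidden concavity of constrained Markov decision processes, whose analysis assumes that the hidden variable has a Lipschitz local inverse. In pricing, we derive the needed part of this assumption from concavity itself. Finally, we show that negative prices can be avoided under free disposal.

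## 1 Introduction

Dynamic pricing concerns a seller who learns what to charge from the purchases of successive buyers. With several goods, expected profit is rarely concave in the prices, and a grid search is exponential in the number of goods. Profit is often concave, however, in the mean demand that the prices induce. This property is called *regularity* and is the standard hypothesis of revenue management [11].

Using regularity is difficult when demand is unknown, because the seller controls only the prices. Roth, Ullman, and Wu [18] overcame this for one fixed buyer with a strongly concave, homogeneous valuation. They asked under what conditions profit can be maximized efficiently when each buyer is a fresh draw from an unknown distribution. The corresponding question for welfare was answered in [17]. For profit, the regret bounds in Table 1 require demand to be at least continuous and invertible. Both properties fail in simple markets: perfect substitutes make demand jump, and perfect complements make many price vectors equivalent.

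| Reference | Model | Conditions besides concavity | Guarantee |
|---|---|---|---|
| [18] | One fixed buyer | Strongly concave, homogeneous valuation | $\mathrm{poly}(N,1/\epsilon)$ queries |
| [5] | Demand function | Lipschitz, invertible | Regret $\widetilde{\mathcal O}(T^{(N+2)/(N+3)})$ |
| [7] | Demand function | Differentiable, invertible | Regret $\widetilde{\mathcal O}(T^{4/5})$ |
| [14] | Demand function | Lipschitz nondegenerate Jacobian, strong concavity | Regret $\widetilde{\mathcal O}(N^{3.25}\sqrt T)$ |
| Theorem 4.4 | Random buyers | Boundedness | Regret $\widetilde{\mathcal O}(\mathrm{poly}(N)\sqrt T)$ |

*Table 1: Profit maximization with unknown demand. The models are not nested: [5, 7, 14] allow demand that does not come from utility maximization, and [18] allows unknown convex costs and unbounded marginal values.*

A similar structure appears in the treatment of concave constrained Markov decision processes by Ying et al. [21]. Their problem is nonconcave in the policy parameter but concave in the induced occupancy measure. They obtain global guarantees, with constraints met on average over time, from a Lipschitz local inverse between the two spaces. Prices play the role of the parameter here, and three obstacles arise. Firstly, the set of attainable demands is unknown, and profit can be arbitrarily steep near its boundary. Secondly, no Lipschitz inverse need exist. Thirdly, the seller pays for every price tried while steering demand toward a target.

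Our contributions address these obstacles in turn.

- We change the hidden variable so that the problem becomes convex minimization over a known cube. We then show that a small error in demand causes a proportionally small error in the objective, even if it causes a large error in prices.
- We give a recursive procedure that steers demand to any target with accuracy $\epsilon$ at a total loss of order $1/\epsilon$, with no condition number.
- We combine the two to obtain $\sqrt T$ regret with polynomial dependence on $N$ and no dependence on the number of resources.

### 1.1 Related work

**Hidden concavity.** Global convergence through the occupancy measure appears in [22] and is extended to constraints in [21]. General hidden convex programs are treated in [10]. These works have access to gradients and assume a Lipschitz inverse, together with smoothness or weak convexity.

**Pricing with unknown demand.** The closest works are [17, 18] and [14]. From [18] we take the two-level design, in which price adjustment serves as the oracle of a zeroth-order method. Regular one-dimensional value distributions are studied in [4, 19]. Regret of order $\sqrt T$ is unavoidable already for one good [13], including for regular distributions [8, Theorem A.6].

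**Optimization tools.** Our change of variables is a radial transformation in the sense of [12]. We also use dual averaging [20], confidence amplification [16], recursive regularization [3, 9], ellipsoid certificates [15], and the stopping argument for bandits with knapsacks [2]. Evaluating poor points coarsely inside an ellipsoid method follows [1]. Recursive regularization guarantees a small residual at its output. Regret also depends on the residual at every point sampled, and our recursion is designed to control it.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm, $[\cdot]_+$ for the entrywise positive part, and $e_i$ for the coordinate vectors. We assume $T\ge3$. The symbol $\mathrm{poly}$ denotes a quantity bounded by a universal polynomial in $N$, $\log T$ and $1/\xi$, where $\xi$ appears in Assumption 1. We work in exact arithmetic.

### 1.3 Organization

Section 2 gives the model and its convex reformulation. Section 3 presents the algorithm, and Section 4 bounds its regret. Section 5 removes negative prices, and Section 6 concludes. Proofs are in the appendices.

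## 2 Problem Formulation

**Buyers.** The goods have known unit costs $c\in[0,1]^N$. We measure both prices and valuations net of cost, so a price $p_i$ is a margin and may be negative. Buyer $t$ has an upper semicontinuous valuation $v_t:[0,1]^N\to\mathbb R\cup\{-\infty\}$ with $v_t(0)=0$. The value $-\infty$ excludes a bundle, which accommodates indivisible goods. The valuations are i.i.d. from an unknown distribution.

The seller posts $p_t\in\mathbb R^N$, observes
$$y_t\in\arg\max_x\{v_t(x)-\langle p_t,x\rangle\},$$
and earns $\langle p_t,y_t\rangle$. Ties are broken arbitrarily. Define the expected surplus and the set of mean demands by
$$u(p)=\mathbb E\max_x\{v_t(x)-\langle p,x\rangle\},\qquad \mathcal D(p)=-\partial u(p)\subseteq[0,1]^N.$$
The function $u$ is convex, and the conditional mean of $y_t$ belongs to $\mathcal D(p_t)$.

**Supply.** A sale consumes resources $Ay_t$, where $A\in[0,1]^{M\times N}$, from an initial stock $\gamma T$. Selling ends at time $\tau$, which is the first period in which some stock is exceeded, or $T$ if there is none. A sale that exceeds a stock is void. Unlimited supply corresponds to $M=0$. For $d\ge0$, put $\|d\|_A=\max_j(Ad)_j/\gamma_j$, interpreted as zero when $M=0$.

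**Assumption 1 (Boundedness).** *There is a known $\xi\in(0,1]$ such that:*

*(I) no optimal bundle contains any of good $i$ when $p_i\ge1$;*

*(II) $u(p)\ge-\xi(1+p_i)$ for all $p$ and $i$, and $\gamma_j\ge\xi$ for all $j$.*

Part (I) fixes the monetary unit. It implies $0\in\mathcal D(\mathbf 1)$ and $u(0)\le N$. The condition on $u$ in (II) is automatic if every buyer would accept any single good as a gift.

Let $\Lambda=\bigcup_p\mathcal D(p)$ be the set of attainable demands, and define the profit curve
$$\phi(d)=\sup\{\langle p,d\rangle:d\in\mathcal D(p)\},\qquad d\in\Lambda.$$

**Assumption 2 (Regularity).** *The set $\Lambda$ is convex and $\phi$ is concave on it.*

The seller knows neither $\Lambda$ nor $\phi$. We use the usual fluid benchmark [11]:
$$f^\star=\sup\{\phi(d):d\in\Lambda,\ Ad\le\gamma\},\qquad \mathrm{Reg}(T)=Tf^\star-\mathbb E[\text{total profit}].$$

In the following examples, $\phi(d)$ is the left derivative at $s=1$ of $s\mapsto W(sd)$, where $W(d)$ is the largest expected net value of an allocation with mean $d$.

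**Example 1 (Additive buyers).** Let item values in $[0,1)$ be arbitrarily correlated, with concave single-item revenue curves $R_i$. Then $\phi(d)=\sum_iR_i(d_i)-\langle c,d\rangle$.

**Example 2 (Indivisible complements).** Let a set $S$ have gross value $\theta V(S)$, with $\theta$ uniform on $[1/2,1]$. Here $V$ is any nondecreasing supermodular function with $V(\emptyset)=0$ and marginal values below one. The efficient allocation gives each good to the highest types, so
$$\phi(d)=\widehat V\big(d_1-d_1^2/2,\dots,d_N-d_N^2/2\big)-\langle c,d\rangle.$$
This is concave because the Lovász extension $\widehat V$ is concave and nondecreasing.

**Example 3 (Arbitrary cross effects).** Let a buyer of random size $\theta\in(0,1]$, with $\mathbb E\theta\ge\xi$, have valuation $\theta V(x/\theta)$ on $[0,\theta]^N$. Take $V(x)=V_1(x)-\frac12x^\top Qx$ with slopes in $(-1,1)$, where $V_1$ is concave and homogeneous of degree one, and $Q\succeq0$ may be singular. Then $\phi(d)=V_1(d)-d^\top Qd/\mathbb E\theta$.

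### 2.1 Radial Duality

We describe a demand $d$ with profit $r$ by the *target* $w=d/(1+r)$. Every positive target is realized by some price vector, and that vector solves a convex problem. Put $b=3N/\xi$ and $P=[-b,1]^N$.

**Lemma 2.1 (Convex reformulation).** *Let Assumptions 1 and 2 hold. For $w\in(0,2]^N$, the function $u(p)-\ln(1-\langle p,w\rangle)$ has a minimizer $p^w$, and $p^w\in P$. Define*
$$g(w)=1-\langle p^w,w\rangle,\qquad d^w=w/g(w),\qquad r^w=1/g(w)-1,$$
$$\bar g(w)=\max\{g(w),\|w\|_A\},\qquad g^\star=\inf_{(0,1]^N}\bar g.$$

*(I) We have $d^w\in\mathcal D(p^w)$, $r^w=\langle p^w,d^w\rangle$, and $\frac1{N+1}\le g(w)\le1+2Nb$.*

*(II) The function $g$ does not depend on the choice of $p^w$ and is convex.*

*(III) We have $0<g^\star\le1$, and for $w\in(0,1]^N$,*
$$f^\star-r^w+f^\star\big[\|d^w\|_A-1\big]_+\le(N+1)^2\big(\bar g(w)-g^\star\big).$$

The left side of (III) adds the lost profit to the value of the selling time lost through overconsumption. It therefore suffices to minimize $\bar g$ over the cube.

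## 3 Price Search Beyond Smooth and Invertible Demand

Let $\psi(x)=-\ln(1-x)$ for $x\le N/(N+1)$, continued to the right by its second-order Taylor polynomial. With $\beta=(3Nb)^2$, both $\psi'$ and $\psi''$ lie in $[1/\beta,\beta]$ on $[-2Nb,2N]$. By Lemma 2.1(I), $p^w$ minimizes $U_w(p)=u(p)+\psi(\langle p,w\rangle)$.

Fix a target $w\in(0,1]^N$ and let $\Sigma=\operatorname{diag}(\sqrt{w_1},\dots,\sqrt{w_N})$. For $z\in\mathbb R^N$, define
$$p(z)=\arg\min_{p\in P}\Big\{U_w(p)+\tfrac12\|\Sigma p-z\|^2\Big\},\qquad F(z)=z-\Sigma p(z).$$
The map $z\mapsto\Sigma p(z)$ is a proximal map. Hence the *residual* $F$ is monotone and 1-Lipschitz. It vanishes at $\Sigma p^w$, and $\|\Sigma p(z)\|\le\bar R:=b\sqrt N$ for all $z$. We also set $L=16\beta^2bN$.

### 3.1 Radial Primal-Dual Pricing Algorithm

The algorithm has three layers. To *cut* an ellipsoid with a halfspace means to replace it by the enclosing ellipsoid of Lemma D.1. If the normal vector is zero, we use any halfspace through the center. If an instruction is ever undefined, the seller posts $\mathbf 1$ from then on.

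**Layer 1.** This is the only layer that meets buyers. It estimates $p(z)$ by treating prices as dual variables. The input $\rho$ is a promised bound on $\|F(z)\|$.

> **Query$(z,\epsilon,\rho)$**
> 1. Set $\zeta=\epsilon^2/(72Nb^2)$, $B=N\big(4b+(2\beta+\rho/\sqrt\zeta)\ln T\big)$, $n=\lceil144B/\epsilon^2\rceil$, and
> $$h(p)=\psi(\langle p,w\rangle)+\tfrac12\|\Sigma p-z\|^2+\tfrac\zeta2\|p\|^2.$$
> 2. A *run* lasts $n$ periods. With $Y_t$ its cumulative sales, it uses the prices
> $$p_1=\arg\min_Ph,\qquad p_{t+1}=\arg\max_{p\in P}\{\langle Y_t,p\rangle-t\,h(p)\},$$
> and outputs $p_{n+1}$.
> 3. Perform $\lceil16\ln T\rceil$ runs. Return an output that is within $2\epsilon/3$, in the norm $\|\Sigma\cdot\|$, of more than half of the outputs.

**Layer 2.** This layer finds a point with a small residual. It acts on *admissible* operators $H(z)=F(z)+\lambda z-a$, where $\lambda\ge0$ and $a$ are known.

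> **Evaluate$(w,\epsilon)$**
> 1. Set $\epsilon'=\epsilon/(2L)$ and $J=\lceil\log_2(2\bar R/\epsilon')\rceil$. Let $C$ be the least positive integer with $C\ge2JK$, where $\Gamma=4JC$ and $K=\lceil16N^2\ln(600\Gamma^2)\rceil$.
> 2. Compute $z=\mathrm{Solve}(F,\epsilon')$ and $\hat p=\mathrm{Query}(z,\epsilon',\epsilon')$. Return $\max\{1-\langle\hat p,w\rangle,\|w\|_A\}$.
>
> **Solve$(H,\epsilon)$**
> 1. Set $z_0=a/(1+\lambda)$. If $\epsilon\ge\bar R$, return $z_0$. Otherwise set $H_0=H$, $\eta=\epsilon/(4J)$ and $R_k=2^{-k}\bar R/(1+\lambda)$.
> 2. For $k=1,\dots,J$, write $R=R_{k-1}$, let $H_k(z)=H_{k-1}(z)+\frac\eta R(z-z_{k-1})$, and perform steps 3 and 4. Then return $z_J$.
> 3. Start from the ball of radius $2R$ about $z_{k-1}$ and make $K$ cuts. If the current center $x$ lies outside this ball, cut through $x$ so as to retain the ball. Otherwise:
>    - Compute $x'=\mathrm{Solve}\big(H_k+\frac{4\Gamma^2\eta}R(\cdot-x),\,C\epsilon\big)$.
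>    - Form an estimate $\hat H$ of $H_k(x')$ by replacing $p(x')$ with $\mathrm{Query}(x',\eta/64,10\Gamma^2\epsilon)$.
>    - Record $(x',\hat H)$ and retain $\{y:\langle\hat H,y-x\rangle\le0\}$.
> 4. Let $z_k$ minimize, over the ball of radius $R$ about $z_{k-1}$, the function
> $$m(y)=\max_{(x',\hat H)}\Big\{\langle\hat H,y-x'\rangle+\tfrac\eta R\|y-x'\|^2\Big\},$$
> where the maximum is over the pairs recorded for this $k$.

**Layer 3.** This layer minimizes $\bar g$. It maintains a lower bound $g_0<g^\star$ and works with $\Phi=\bar g-g_0$. Set
$$\ell=\ln(\beta\sqrt T),\qquad\nu=64N^2\ell,\qquad\delta=1/(40N\nu^2),\qquad\alpha=\nu\delta^2.$$
To *measure* $w$, compute $\hat\Phi=\mathrm{Evaluate}(w,\epsilon)-g_0$ for $\epsilon=1,\frac12,\frac14,\dots$, stopping once $\epsilon\le\alpha\hat\Phi/3$.

> **Algorithm 1: RPDP**
> 1. Set $g_0=-1$.
> 2. Begin a *stage* with the ball of radius $\sqrt N$ about the origin. Make $\lceil16N^2\ln(60\beta\sqrt{NT})\rceil$ cuts as follows, in coordinates where the current ellipsoid is the unit ball.
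>    - If the closed ball of radius $1/(2N)$ is not inside the open cube of targets, cut parallel to a facet so as to retain the cube.
>    - Otherwise start at $x=0$. Measure $x$ and its neighbors $x\pm\delta e_i$, and give each such point $y$ the score $\ln\hat\Phi(y)-\nu\|y\|^2$. If a neighbor beats $x$ by more than $3\alpha$, move there and repeat. When none does, record $x$ and retain $\{y:\langle x,y-x\rangle\le0\}$.
> 3. Let $\hat w$ be the target with the smallest $\hat\Phi$ recorded in this stage. If $\hat\Phi(\hat w)>4/\sqrt T$, add $\hat\Phi(\hat w)/2$ to $g_0$ and return to step 2.
> 4. Run $\mathrm{Evaluate}(\hat w,T^{-1/2})$, which lasts until selling ends.

### 3.2 Exploiting the Hidden Concavity

The analysis in [21] transfers a small displacement of the hidden variable to the parameter through a Lipschitz inverse. Here a small residual does not place $p(z)$ near $p^w$. The objective, however, depends on prices only through the scalar $\langle p,w\rangle$.

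Without regularity, this scalar is Hölder continuous of order $1/2$ in $w$. Convexity of $g$ improves this to a slope of order $1/\sqrt{w_i}$ in coordinate $i$. That slope matches the sampling noise of good $i$, which has order $\sqrt{w_i}$, and this explains the weights $\Sigma$.

**Lemma 3.1 (Scalar Lipschitz inverse).** *Let Assumptions 1 and 2 hold. For all $w\in(0,1]^N$ and $z\in\mathbb R^N$,*
$$|\langle p(z)-p^w,w\rangle|\le L\|F(z)\|.$$

## 4 Regret Analysis

Assumptions 1 and 2 hold throughout this section. Call a query *legal* if $\|F(z)\|\le\rho$ and $\epsilon\le\min\{\rho,\bar R\}$. Call its answer $\hat p$ *accurate* if $\|\Sigma(\hat p-p(z))\|\le\epsilon$, and define its *charge* as $\rho^2/\epsilon^3$. The *waste* of a run is
$$\max_m\Big\{\Big[mr^w-\sum_{t\le m}\langle p_t,y_t\rangle\Big]_++\big\|[Y_m-md^w]_+\big\|_1\Big\},$$
where $m$ ranges over the periods actually executed.

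**Lemma 4.1.** *Conditionally on the past, a legal query lasts at most $\mathrm{poly}\cdot\rho/\epsilon^3$ periods, and the expected total waste of its runs is at most $\mathrm{poly}$ times its charge. It finishes without an accurate answer with probability at most $T^{-2}$.*

The next two lemmas are deterministic statements about executions in which all answers are accurate.

**Lemma 4.2.** *Let $w\in(0,1]^N$ and $\epsilon\le1$. All queries of $\mathrm{Evaluate}(w,\epsilon)$ are legal, and it returns $\bar g(w)$ to within $\epsilon$. Its duration is at most $\mathrm{poly}/\epsilon^2$ and its total charge is at most $\mathrm{poly}/\epsilon$. Here $\mathrm{poly}$ may also depend on $\log(2/\epsilon)$.*

A precise query at an arbitrary ellipsoid center could waste order $\epsilon^{-2}$. Solve first moves the center to a point of small residual by calling itself with a tolerance $C$ times larger. Such a call is $C$ times cheaper, and the number of calls grows only logarithmically in $C$. The costs therefore decrease geometrically with the depth of the recursion.

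**Lemma 4.3.** *Let $w_t$ be the target in period $t$. All queries of Algorithm 1 are legal. Their total charge and the sum $\sum_{t\le\tau}(\bar g(w_t)-g^\star)$ are each at most $\mathrm{poly}\cdot\sqrt T$.*

Lemma 2.1(III) converts these bounds into a bound on profit.

**Theorem 4.4 (Regret).** *Let Assumptions 1 and 2 hold. For every $M\ge0$ and every tie-breaking rule, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le\mathrm{poly}(N,1/\xi,\log T)\,\sqrt T.$$

In particular, the expected average profit is at least $f^\star-\epsilon$ once the horizon reaches $\widetilde{\mathcal O}(\mathrm{poly}(N,1/\xi)/\epsilon^2)$. Example 1 contains the regular single-good problem, so the exponent $1/2$ cannot be improved [8, 13]. The degree of the polynomial is large, and we have not optimized it.

## 5 Zero Subsidy

Algorithm 1 may call for a gross price $p_i+c_i<0$. Say that buyers have *free disposal* if raising a coordinate of a bundle to one never lowers its gross value $v_t(x)+\langle c,x\rangle$. This holds in Examples 1 and 2, and it allows the seller to simulate a subsidy.

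**Theorem 5.1.** *Let Assumptions 1 and 2 hold, with free disposal. Modify Algorithm 1 to post the gross prices $[p_t+c]_+$ and to record $y_{t,i}=1$ whenever $p_{t,i}+c_i<0$. Stop when the recorded sales exceed a stock. Then the bound of Theorem 4.4 still holds.*

## 6 Conclusion

For bounded valuations and linear production costs, regularity answers the question of [18]: expected profit can be learned with $\sqrt T$ regret and polynomial dependence on the number of goods. Utility maximization makes each target computable, and hidden concavity makes its value stable.

The optimal dependence on $N$ remains open. It would also be useful to treat unbounded valuations, such as logit models, and to avoid subsidies without free disposal.

## Appendix A. Supplementary Materials for Sections 2 and 3

### A.1 Proof of Lemma 2.1

By Assumption 1(I), $u$ is constant in $p_i$ on $[1,\infty)$. Thus $d\in\mathcal D(p)$ and $d_i>0$ imply $p_i\le1$. Consequently $\phi\le N$ and $0\le f^\star\le N$.

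**(I).** Let $s=\|[-p]_+\|_\infty$. By Assumption 1(II) and $u\ge0$, the objective is at least $\xi(s-1)-\ln(1+2Ns)$. Hence $s$ is bounded on each sublevel set, and $\langle p,w\rangle<1$ then bounds the positive coordinates. A minimizer therefore exists.

Its optimality condition is $w/g(w)\in\mathcal D(p^w)$. This gives $p^w\le\mathbf 1$ and
$$\langle p^w,d^w\rangle=\frac{1-g(w)}{g(w)}=r^w\in(-1,N].$$
The subgradient inequality yields $u(p^w)\le u(0)-r^w<N+1$. By Assumption 1(II), $p^w_i>-1-(N+1)/\xi\ge-b$. The bounds on $g$ follow.

**(II).** By concavity of the perspective of $\phi$, the set
$$\mathcal C=\{(w,t):t>0,\ w/t\in\Lambda,\ t\phi(w/t)\ge1-t\}$$
is convex. It contains $(w,g(w))$ by (I). Suppose that $0<t<g(w)$ and $w/t\in\mathcal D(p)$. Monotonicity of $\partial u$ gives $\langle p-p^w,w/t-w/g(w)\rangle\le0$, so $\langle p,w\rangle\le1-g(w)$. Taking the supremum over such $p$ gives $t\phi(w/t)\le1-g(w)<1-t$. Therefore $g(w)=\min\{t:(w,t)\in\mathcal C\}$, which is convex in $w$.

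**(III).** Take a feasible $d\in\Lambda$ with $\phi(d)\ge0$, and let $t=1/(1+\phi(d))$. Then $(td,t)\in\mathcal C$ and $\|td\|_A\le t$. Mixing with $(\mathbf 1,g(\mathbf 1))$ gives
$$\bar g\big((1-\varepsilon)td+\varepsilon\mathbf 1\big)\le(1-\varepsilon)t+\varepsilon\bar g(\mathbf 1).$$
Letting $\varepsilon\to0$ and optimizing over $d$ shows $g^\star\le1/(1+f^\star)$. Positivity of $g^\star$ follows from (I). The left side of the claimed inequality is at most
$$(1+f^\star)\max\{1,\|d^w\|_A\}-(1+r^w)=\frac{(1+f^\star)\bar g(w)-1}{g(w)}\le(N+1)^2(\bar g(w)-g^\star).\qquad\square$$

### A.2 Proof of Lemma 3.1

If $q$ minimizes $U_w+\langle a,\cdot\rangle$ over $P$, then $\psi''\ge1/\beta$ gives
$$U_w(p)-U_w(q)+\langle a,p-q\rangle\ge\langle p-q,w\rangle^2/(2\beta),\qquad p\in P.\tag{A.1}$$

We first bound the slopes of $g$. Let $w,w'\in(0,2]^N$ differ by $s$ in one coordinate. Then $|U_w-U_{w'}|\le\beta bs$ on $P$, so $U_w(p^{w'})-U_w(p^w)\le2\beta bs$. By (A.1),
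$$|g(w)-g(w')|\le2\beta\sqrt{bs}+bs\le4\beta b\sqrt s.$$
As coordinate $i$ ranges over $(0,2w_i]$, the convex function $g$ thus oscillates by at most $4\beta b\sqrt{2w_i}$. Its slope on $[w_i/2,3w_i/2]$ is at most $12\beta b/\sqrt{w_i}$ in absolute value. Changing one coordinate at a time, for $w\in(0,1]^N$ we obtain
$$|g(\tilde w)-g(w)|\le12\beta b\sum_i\frac{|\tilde w_i-w_i|}{\sqrt{w_i}}\qquad\text{if }|\tilde w_i-w_i|\le w_i/2\text{ for all }i.\tag{A.2}$$

Now let $\rho=\|F(z)\|$. The point $q=p(z)$ minimizes $U_w+\langle a,\cdot\rangle$ over $P$, where $a=-\Sigma F(z)$ and $|a_i|\le\rho\sqrt{w_i}$. Obtain $a'$ by clipping each $a_i$ to magnitude $w_i/(2\beta)$. A clipped coordinate has $\sqrt{w_i}<2\beta\rho$, so $\|a-a'\|_1\le2N\beta\rho^2$.

Let $q'$ minimize $U_w+\langle a',\cdot\rangle$ over $P$. The suboptimality of $q$ for this problem is at most $\langle a-a',q'-q\rangle\le4Nb\beta\rho^2$. By (A.1),
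$$|\langle q-q',w\rangle|\le\beta\sqrt{8Nb}\,\rho.$$

Set $x=\langle q',w\rangle$, $\tilde w=w+a'/\psi'(x)$ and $\tilde x=1-g(\tilde w)$. Then $|\tilde w_i-w_i|\le\min\{w_i/2,\beta\rho\sqrt{w_i}\}$. Over $P$, the point $q'$ minimizes $u+\psi'(x)\langle\tilde w,\cdot\rangle$, and $p^{\tilde w}$ minimizes $u+\psi'(\tilde x)\langle\tilde w,\cdot\rangle$. Adding the two optimality inequalities gives
$$\big(\psi'(x)-\psi'(\tilde x)\big)\big(\langle q',\tilde w\rangle-\tilde x\big)\le0.$$
Since $\psi'$ is strictly increasing, $\tilde x$ lies between $x$ and $\langle q',\tilde w\rangle$. Thus $|x-\tilde x|\le Nb\beta\rho$. Finally, (A.2) gives $|\tilde x-\langle p^w,w\rangle|\le12\beta^2bN\rho$. The three errors sum to at most $L\rho$. $\square$

## Appendix B. Supplementary Materials for Section 4

### B.1 Proof of Lemma 4.1

Legality gives $B\le\mathrm{poly}\cdot\rho/\epsilon$ and $n\le\mathrm{poly}\cdot\rho/\epsilon^3$, which bounds the duration. Interruption can only reduce waste, so we analyze a run continued for $\min\{n,T\}$ periods. Write $q=p(z)$ and $\omega_i=w_i+\zeta$.

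**Step 1: a pathwise inequality.** Let $V_t=\max_P\{\langle Y_t,p\rangle-th(p)\}$, with $V_0=0$. Since $\nabla^2h\succeq\operatorname{diag}(\omega)$,
$$V_t\le V_{t-1}+\langle y_t,p_{t+1}\rangle-h(p_{t+1})-\frac{t-1}2\sum_i\omega_i(p_{t+1,i}-p_{t,i})^2.$$
Each price changes by at most $2b$. Maximizing over that change gives
$$V_t\le V_{t-1}+\langle y_t,p_t\rangle-h(p_{t+1})+\sum_i\min\Big\{2by_{t,i},\frac{y_{t,i}^2}{2(t-1)\omega_i}\Big\},$$
where only the first entry of the minimum is used at $t=1$.

If $y_{t,i}>0$, then $p_{t,i}<1$, and optimality of $p_t$ implies
$$Y_{t-1,i}\le(t-1)\,\partial_ih(p_t).\tag{B.1}$$
Since $-z_i=-F_i(z)-\sqrt{w_i}q_i\le\rho+b\sqrt{w_i}$, we have on $P$
$$\partial_ih\le(\beta+1+b)w_i+\zeta+\rho\sqrt{w_i}\le\sigma\omega_i,\qquad\sigma:=2\beta+\rho/\sqrt\zeta.$$

Fix $i$ and sum the minima over time. Periods with $Y_{t-1,i}<1$ contribute at most $4b$. In any other period, $Y_{t,i}\le2Y_{t-1,i}$, so (B.1) bounds the contribution by $\sigma y_{t,i}/Y_{t,i}\le\sigma\ln(Y_{t,i}/Y_{t-1,i})$. These contributions total at most $\sigma\ln T$. Using $h(p_{m+1})\ge h(p_1)$, we conclude that
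$$V_m\le\sum_{t\le m}\big[\langle y_t,p_t\rangle-h(p_t)\big]+B.\tag{B.2}$$

**Step 2: accuracy.** Strong convexity of $h$ and (B.2) give
$$\frac m2\|\Sigma(p_{m+1}-q)\|^2\le V_m-\langle Y_m,q\rangle+mh(q)\le B+\sum_{t\le m}\big[\langle y_t,p_t-q\rangle-h(p_t)+h(q)\big].$$
By the subgradient inequality, the conditional mean of each summand is at most $(u+h)(q)-(u+h)(p_t)$. This is at most $\zeta Nb^2/2$, because $q$ minimizes $u+h-\frac\zeta2\|\cdot\|^2$ over $P$. For any stopping time $m$ of the run, therefore,
$$\mathbb E\big[m\|\Sigma(p_{m+1}-q)\|^2\big]\le2B+n\zeta Nb^2\le n\epsilon^2/36.$$

Let $Z=\max_t\sqrt t\,\|\Sigma(p_{t+1}-q)\|$. Stopping at the first crossing of level $s$ gives $\mathbb P(Z>s)\le n\epsilon^2/(36s^2)$. Hence $\mathbb EZ\le\sqrt n\,\epsilon/3$. Moreover, when $n\le T$, the output is within $\epsilon/3$ of $q$ in the norm $\|\Sigma\cdot\|$ with conditional probability at least $3/4$.

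By the Azuma–Hoeffding inequality, more than half of the outputs have this property, except with probability $T^{-2}$. Step 3 of Query then has a valid choice, and every valid choice is within $\epsilon$ of $q$. If $n>T$, the query never finishes.

**Step 3: waste.** Put $E_t=\rho+Z/\sqrt t$ and $s_t=\nabla h(p_{t+1})$. Lemma 3.1 and $\|w\|_1\le N$ give
$$|\langle p_{t+1}-p^w,w\rangle|\le LE_t.\tag{B.3}$$
Since $d^w=\psi'(\langle p^w,w\rangle)w$,
$$s_t-d^w=\big(\psi'(\langle p_{t+1},w\rangle)-\psi'(\langle p^w,w\rangle)\big)w+\Sigma\big(\Sigma(p_{t+1}-q)-F(z)\big)+\zeta p_{t+1}.$$
Using (B.3) and $\zeta Nb\le\sqrt N\rho$, we get $\|s_t-d^w\|_1\le\mathrm{poly}\cdot E_t$.

For consumption, apply (B.1) at the last sale of good $i$ up to period $m$. This yields
$$Y_{m,i}-md_i^w\le1+\max_t\,t\|s_t-d^w\|_1.$$

For profit, optimality of $p_{m+1}$ and $0\in P$ give $\langle Y_m-ms_m,p_{m+1}\rangle\ge0$. Combining this with (B.2) and convexity of $h$ gives
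$$\sum_{t\le m}\langle p_t,y_t\rangle\ge\sum_{t\le m}\langle p_t,s_m\rangle-B\ge\sum_{t\le m}\langle p_t,d^w\rangle-mb\|s_m-d^w\|_1-B.$$
By (B.3), $\langle p_t,d^w\rangle\ge r^w-(N+1)LE_{t-1}$ for $t\ge2$. Also $\langle p_1,d^w\rangle\ge r^w-2Nb$.

Both $tE_t$ and $\sum_tE_t$ are at most $n\rho+2\sqrt nZ$. The waste is thus at most $\mathrm{poly}\cdot(B+n\rho+\sqrt nZ)$. Since $B\le n\epsilon^2\le\bar Rn\rho$, its expectation is at most $\mathrm{poly}\cdot n\rho\le\mathrm{poly}\cdot\rho^2/\epsilon^3$. Summing over the runs completes the proof. $\square$

### B.2 Proof of Lemma 4.2

An admissible operator $H(z)=(1+\lambda)z-a-\Sigma p(z)$ is monotone and $(1+\lambda)$-Lipschitz. We use three further facts.

- **(a)** We have $\|H(z_0)\|\le\bar R$. By Brouwer's theorem applied to $z\mapsto(a+\Sigma p(z))/(1+\lambda)$, $H$ has a zero within $R_0$ of $z_0$.
- **(b)** Monotonicity of $F$ gives $\|F(x)-F(x')\|\le\|H(x)-H(x')\|$. In particular, $F$ has the same value $F_H$ at all zeros of $H$.
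- **(c)** Suppose that $H(z^\circ)=0$ and $H(x')+\kappa(x'-x)=0$, with $\kappa>0$. Then $\langle x-x',x'-z^\circ\rangle\ge0$, so both $\|x'-x\|$ and $\|x'-z^\circ\|$ are at most $\|x-z^\circ\|$.

We prove that $\mathrm{Solve}(H,\epsilon)$ returns $z$ with $\|H(z)\|\le\epsilon$, by induction from the deepest calls. Fact (a) covers $\epsilon\ge\bar R$. Otherwise let $z_k^\circ$ be a zero of $H_k$, choosing $z_0^\circ$ as in (a). We show that $\|z_k-z_k^\circ\|\le R_k$ for every $k$.

**Step 1: halving the distance.** Assume this bound for $k-1$ and write $R=R_{k-1}$. By (c), $z_k^\circ$ is within $R$ of both $z_{k-1}$ and $z_{k-1}^\circ$.

Let $\kappa=4\Gamma^2\eta/R$, and consider a recorded pair with center $x$, so that $\|x-z_k^\circ\|\le3R$. By induction, the vector $r=H_k(x')+\kappa(x'-x)$ has norm at most $C\epsilon=\Gamma\eta$. Thus $\|r\|/\kappa\le R/4$. Applying (c) with $x+r/\kappa$ in place of $x$ gives
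$$\|x'-z_k^\circ\|\le4R,\qquad\|x'-x\|\le4R,\qquad\|H_k(x')\|\le16\Gamma^2\eta.\tag{B.4}$$
Furthermore,
$$\langle H_k(x'),x-x'\rangle=\kappa\|x-x'\|^2+\langle r,x-x'\rangle\ge-\frac{\|r\|^2}{4\kappa}\ge-\frac{\eta R}{16}.$$
Accuracy gives $\|\hat H-H_k(x')\|\le\eta/64$, so
$$\langle\hat H,x-x'\rangle\ge-\eta R/8,\qquad\|\hat H\|\le17\Gamma^2\eta.\tag{B.5}$$
The operator $H_k$ is $(\eta/R)$-strongly monotone. Together with (B.4) and accuracy, this gives $m(z_k^\circ)\le\eta R/16$.

The ball of radius $R/(272\Gamma^2)$ about $z_k$ lies in the initial ball. By Lemma D.1 and the choice of $K$, its volume exceeds that of the final ellipsoid. Some point $y$ of it was therefore removed by a recorded cut, so $\langle\hat H,y-x\rangle\ge0$ for that cut. By (B.5),
$$m(z_k)\ge\langle\hat H,z_k-y\rangle+\langle\hat H,y-x\rangle+\langle\hat H,x-x'\rangle\ge-3\eta R/16.$$
The function $m$ is $(2\eta/R)$-strongly convex, and $z_k$ minimizes it over a ball containing $z_k^\circ$. Hence
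$$\frac\eta R\|z_k-z_k^\circ\|^2\le m(z_k^\circ)-m(z_k)\le\frac{\eta R}4,$$
which gives $\|z_k-z_k^\circ\|\le R_k$.

**Step 2: the returned value.** For $1\le j\le k$, we have $\|z_k^\circ-z_{j-1}\|\le R_{j-1}+R_j+\dots\le2R_{j-1}$. Therefore
$$\|H(z_k^\circ)\|\le\sum_{j\le k}\frac\eta{R_{j-1}}\|z_k^\circ-z_{j-1}\|\le2J\eta=\epsilon/2.\tag{B.6}$$
It follows that $\|H(z_J)\|\le\epsilon/2+2^{-J}\bar R\le\epsilon$, completing the induction.

In particular, the last query of Evaluate is legal. By Lemma 3.1, Evaluate has error at most $(L+\sqrt N)\epsilon'\le2L\epsilon'$, as required.

**Step 3: legality and cost.** In a call with tolerance $\epsilon$, fact (b), (B.4) and (B.6) give
$$\|F(x')-F_H\|\le16\Gamma^2\eta+\epsilon/2\le5\Gamma^2\epsilon.$$
The same bound holds at the exact zero of each operator passed to a recursive call, by taking $r=0$ in Step 1. At the top level, $F_H=0$. A call at depth $j$ has tolerance $\epsilon_j=C^j\epsilon'$, so its queries satisfy
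$$\|F(x')\|\le5\Gamma^2\sum_{i\le j}\epsilon_i\le10\Gamma^2\epsilon_j.$$
Calls make queries only when $\epsilon_j<\bar R$, so all queries are legal.

Since $K$ is logarithmic in $C$, the integer $C$ exists, and $J,K,C,\Gamma\le\mathrm{poly}$. Depth $j$ has at most $(JK)^{j+1}$ queries. Each has charge at most $\mathrm{poly}/\epsilon_j$ and duration at most $\mathrm{poly}/\epsilon_j^2$. Because $JK/C\le1/2$, summing over $j$ and adding the last query proves both bounds. $\square$

### B.3 Proof of Lemma 4.3

Let $\Delta=g^\star-g_0$, which initially lies in $[1,2]$. We show inductively that each stage has $\Delta\ge T^{-1/2}$. Given this, $T^{-1/2}\le\Phi\le\beta$ on $(0,1]^N$, so $\ln\Phi$ oscillates by at most $\ell$.

**Step 1: measurements.** By Lemma 4.2, the stopping rule ensures $|\ln\hat\Phi-\ln\Phi|\le\alpha$. It is met whenever $\epsilon\le\alpha\Phi/4$, so every tolerance used is at least $\min\{1,\alpha\Phi/8\}$. A measurement therefore lasts at most $\mathrm{poly}/\Phi^2$ periods and has charge at most $\mathrm{poly}/\Phi$. In each of those periods, $\bar g-g^\star\le\Phi$. One measurement thus contributes at most $\mathrm{poly}\cdot\sqrt T$ to either quantity in the lemma.

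**Step 2: one cut.** Work in the coordinates of Algorithm 1, and let $S(x)=\ln\Phi(x)-\nu\|x\|^2$. Each move increases $S$ by at least $\alpha$. There are consequently at most $\ell/\alpha$ moves, and throughout them $\nu\|x\|^2\le\ell$. Thus $\|x\|\le1/(8N)$, every measured point lies in the open cube, and Lemma D.1 applies to the cut.

At the final point, $S(x\pm\delta e_i)\le S(x)+5\alpha$. Equivalently,
$$\Phi(x\pm\delta e_i)\le\Phi(x)\exp(\pm2\nu\delta x_i+6\nu\delta^2).$$
The exponent has absolute value at most $\nu\delta\le1$. Let $v$ be a subgradient of $\Phi$ at $x$. Convexity and $e^s\le1+s+s^2$, valid for $|s|\le1$, give
$$\pm\delta v_i/\Phi(x)\le\pm2\nu\delta x_i+(6\nu+\nu^2)\delta^2.$$
Hence $\|v/\Phi(x)-2\nu x\|\le2\sqrt N\nu^2\delta\le1/20$.

A target $y$ removed from the current ellipsoid satisfies $\langle x,y-x\rangle\ge0$ and $\|y-x\|\le2$. Therefore
$$\Phi(y)\ge\Phi(x)+\langle v,y-x\rangle\ge0.9\,\Phi(x).\tag{B.7}$$

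**Step 3: one stage.** Choose a target $w^\dagger$ with $\Phi(w^\dagger)\le1.05\Delta$, and let $\varepsilon=1/(20\beta\sqrt T)$. By convexity, $\Phi\le1.1\Delta$ on the set of mixtures
$$(1-\varepsilon)w^\dagger+\varepsilon(0,1]^N.$$
This set has volume $\varepsilon^N$. The initial ellipsoid has volume at most $(2\sqrt N)^N$, so the final one has volume at most $(2\varepsilon/3)^N$. Some mixture is therefore removed. Facet cuts remove no targets, so (B.7) gives a recorded point with $\Phi\le11\Delta/9$.

Since $\alpha\le0.01$, it follows that
$$0.99\Delta\le\hat\Phi(\hat w)\le1.25\Delta.$$
If the algorithm continues, then $\Delta>3.2/\sqrt T$, and the next value of $\Delta$ lies in $[0.375\Delta,0.505\Delta]$. This preserves the induction hypothesis and limits the number of stages to $\mathcal O(\log T)$. There are thus at most $\mathrm{poly}$ measurements in total.

On reaching step 4, we have $\bar g(\hat w)-g^\star\le\Phi(\hat w)\le5/\sqrt T$. That step has charge at most $\mathrm{poly}\cdot\sqrt T$, and its last query has $n\ge T$. Adding its contribution proves the lemma. $\square$

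### B.4 Proof of Theorem 4.4

Up to its first inaccurate answer, an execution is an initial segment of one with accurate answers. By Lemma 4.3, the queries begun in this segment are legal and have total charge at most $\mathrm{poly}\cdot\sqrt T$.

Let $\mathcal E$ be the event that every finished query is accurate, and let $\mathcal W$ be the total waste. At most $T$ queries finish. Applying Lemma 4.1 conditionally at the start of each query in the segment gives
$$\mathbb P(\mathcal E^c)\le1/T,\qquad\mathbb E[\mathcal W\mathbf 1_{\mathcal E}]\le\mathrm{poly}\cdot\sqrt T.$$

Allowing for a void final sale, total profit is at least $\sum_{t\le\tau}r^{w_t}-\mathcal W-N$. If $\tau<T$, some resource $j$ satisfies
$$\gamma_jT<\sum_{t\le\tau}(Ay_t)_j\le\sum_{t\le\tau}(Ad^{w_t})_j+\mathcal W.$$
In all cases, then, $T-\tau\le\sum_{t\le\tau}[\|d^{w_t}\|_A-1]_++\mathcal W/\xi$. By Lemma 2.1(III),
$$Tf^\star-\text{total profit}\le(N+1)^2\sum_{t\le\tau}\big(\bar g(w_t)-g^\star\big)+(1+N/\xi)\mathcal W+N.$$
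Lemma 4.3 and the bound on $\mathcal W$ show that $\mathcal E$ contributes at most $\mathrm{poly}\cdot\sqrt T$ to the regret. All posted prices lie in $P$, so $\mathcal E^c$ contributes at most $N(1+b)$. $\square$

## Appendix C. Supplementary Materials for Section 5

### C.1 Proof of Theorem 5.1

Let $\pi=p_t+c$. The purchased bundle is optimal at the gross prices $[\pi]_+$. By free disposal, it remains optimal after the coordinates with $\pi_i<0$ are raised to one. The resulting recorded bundle also maximizes $\langle[-\pi]_+,x\rangle$, so it is optimal at $\pi$. The recorded process is therefore an execution of Algorithm 1 under some tie-breaking rule.

Actual consumption is at most recorded consumption. On a good with $\pi_i<0$, actual profit is at least $-c_i$, while recorded profit is $p_{t,i}<-c_i$. The two agree on all other goods. A final sale that is void only in the records costs at most $N$. Theorem 4.4 now gives the claim. $\square$

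## Appendix D. Auxiliary Lemma

**Lemma D.1 (Shallow cut).** *For a unit vector $a\in\mathbb R^N$, the set $\{x:\|x\|\le1,\ \langle a,x\rangle\le1/(2N)\}$ is contained in an explicitly computable ellipsoid whose volume is at most $e^{-1/(16N)}$ times that of the unit ball.*

*Proof.* For $N=1$, the ratio is $3/4$. For $N\ge2$, the standard shallow-cut ellipsoid [6] has volume ratio
$$\Big(1+\frac3{4(N^2-1)}\Big)^{(N-1)/2}\Big(1-\frac1{2(N+1)}\Big)\le e^{-1/(8(N+1))}\le e^{-1/(16N)}.\qquad\square$$
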